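# A Dimension–Severity Law for Gating-Induced Regime Switching in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A perturbation that frozen attention damps may be amplified once the attention weights respond to it. Do and Thai call this a gating-induced regime switch, and measure it by its severity and by the dimension of a subspace on which it occurs. We ask whether these two quantities can be large together. At a specially chosen operating point they can: one head over $n$ tokens can reverse total contraction in $n-2$ dimensions. We prove that this fails at Gaussian-perturbed operating points, for every choice of query–key weights. The expected dimension of severe switching at a token is at most $1+\kappa$ per head, where

$$\kappa\log(1+\kappa/L^2)=2\log n$$

and $L$ compares the spread of the attended values with the noise level and the severity. This **dimension–severity law** is asymptotically exact, including its constant, whenever $|\log L|=o(\log n)$. For fixed $L$, the optimum is $(2+o(1))\log n/\log\log n$. The same optimum holds per token and head when the whole sequence is perturbed. Query gating attains it, whereas key gating supports only $O(\sqrt{\log n})$ dimensions.

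## 1 Introduction

Editing, steering and attacking a Transformer all depend on whether a small change to a hidden state survives the next layer. A convenient way to predict this is to freeze the attention weights and follow the change through the values. The prediction can fail, because the change also moves the weights. If it fails badly in only a few dimensions, those can be treated separately. If it fails badly on a large subspace, frozen attention is a poor guide.

Do and Thai [1] give this failure a precise form. A direction *switches* when value transport contracts it and full attention expands it. From the Jacobians at one operating point, their spectral tests certify a severity and compute a switching dimension. In a layer of GPT-2 Medium they find a 47-dimensional switching subspace, and a switch that overcomes the loss of 96.7% of the squared norm. These tests describe a given pair of Jacobians. They leave open which combinations of dimension and severity softmax attention can sustain. Our question is: ***In how many dimensions can attention reverse severe contraction at a typical operating point?***

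To make "typical" precise, we add Gaussian noise to an arbitrary input. The weights remain arbitrary. Large query–key weights can make the gating Jacobian as large as desired at a chosen point, so the answer has to come from an averaged constraint. That constraint is informational. Severe switching in many dimensions requires the choice of attended token to be sensitive in many directions at once, and a choice among $n$ tokens carries at most $\log n$ nats.

We make three contributions.

- We bound the expected dimension of severe switching at a token. The bound involves neither the query–key weights nor the model width. It covers multiple heads, masks, rotary embeddings and residual connections, and extends to LayerNorm and RMSNorm.
- We bound key gating over a whole sequence, and show that it supports asymptotically fewer severe switching dimensions than query gating can.
- We construct attention layers that attain the law with its leading constant.

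## 2 Related Work

**Regime switching.** The transport–gating decomposition, switching dimension and reversal severity are taken from [1]. That paper bounds the rank of query gating by the dimension of the attended variation subspace, which can be $n-1$. Its norm bound is proportional to $\|W_{QK}\|$. Neither bound forces the dimension to fall with severity uniformly over the query–key weights.

**Sensitivity of attention.** Self-attention is not globally Lipschitz [2], and the local bounds in [3, 4] grow with the query–key norm. Yudin et al. [4] also bound every singular value of the softmax Jacobian, and Emadi [5] computes its $\ell_\infty\to\ell_1$ norm. Both results are pointwise. Average-case work treats noise stability for particular weight ensembles [6], and the spectrum of the attention matrix for Gaussian weights at fixed temperature [7].

**Information and smoothing.** Our input model is that of smoothed analysis [8]. Our main external tool is the reverse logarithmic Sobolev inequality of Artstein-Avidan, Klartag, Schütt and Werner [9]. Lemma 1 applies it directly to a posterior, and we claim no novelty for that step. Related comparisons of Fisher and mutual information appear in [10, 11]. Our construction follows the random-codebook idea of Wyner [12] and uses the truncation argument of Chatterjee and Diaconis [13]. The $\sqrt{\log n}$ in our key-gating bound has the same Gaussian-tail origin as in Nazarov's bound on the Gaussian surface area of polytopes (see [14]).

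**Positioning: limits on what the certificates can find.** We determine the largest expected dimension of severe switching over all attention layers with a given value scale. To our knowledge, this law, its sharpness and the separation between query and key gating are new.

## 3 Problem Setting

Consider $n\ge2$ tokens $x_1,\dots,x_n\in\mathbb R^d$ and $H$ heads. A *row* is a pair $(r,h)$ of a query position and a head. Each row has a fixed nonempty set of candidate tokens. Its weights $\alpha^h_{ri}$ are the softmax, over this set, of

$$s^h_{ri}=x_r^\top A^h_{ri}x_i+b^h_{ri}.$$

The matrices $A^h_{ri}$ are arbitrary, so rotary embeddings are included. The output at position $r$ is

$$Sx_r+\sum_{h,i}\alpha^h_{ri}u^h_i,\qquad u_i^h=W^h_{VO}x_i .$$

Here $S$ is a fixed skip map, with $S=0$ for plain attention and $S=I$ for a residual sublayer. As in [1], $J_T$ is the Jacobian with the weights frozen, and $J_{\rm full}=J_T+J_G$. The gating Jacobian $J_G=J_Q+J_K$ has a query part and a key part. Norms are Euclidean and logarithms are natural.

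**Definition 1 (Severe Switching Dimension).** For $\tau\in(0,1]$, let $d_\tau$ be the largest dimension of a subspace whose nonzero vectors all satisfy

$$\|J_Tv\|^2\le(1-\tau)\|v\|^2,\qquad \|J_{\rm full}v\|>\|v\|.$$

The maximum is over all subspaces. In particular, $d_\tau$ is at least the number of eigenvalues above one of the severity-restricted operator $W_\tau$ of [1].

We use two models of the operating point, each with an arbitrary centre and a noise level $\sigma>0$.

- In the **token model**, $x_r\sim\mathcal N(\bar x_r,\sigma^2I)$ and the other tokens are fixed. The Jacobians are those of output $r$ with respect to $x_r$. They involve $N=H$ rows.
- In the **sequence model**, every token receives independent $\mathcal N(0,\sigma^2I)$ noise. The Jacobians are $nd\times nd$ and involve $N=nH$ rows.

The *attended value variance* is the following sum over the $N$ rows, where $\bar u=\sum_i\alpha_iu_i$ in each row:

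$$V=\sum_{\rm rows}\sum_i\alpha_i\|u_i-\bar u\|^2 .$$

In the notation of [1], a row contributes $\operatorname{tr}(W_{VO}\Sigma_rW_{VO}^\top)$. Define the *gap* $\delta$ and the *value scale* $L$ by

$$\delta=1-\sqrt{1-\tau},\qquad L^2=\frac{\mathbb EV}{N\sigma^2\delta^2}.$$

We assume $L>0$, since otherwise $J_G=0$ almost surely. The question becomes:

> *Given only the context length $n$ and the value scale $L$, how large can $\mathbb E\,d_\tau/N$ be?*

## 4 Mechanism of Severe Switching

Let $\nu_\delta(J)$ count the singular values of $J$ that exceed $\delta$. On a subspace as in Definition 1, the triangle inequality gives $\|J_Gv\|>\delta\|v\|$. The min–max principle then yields

$$d_\tau\le\nu_\delta(J_G).\tag{1}$$

We therefore study how attention produces many large gating singular values.

### 4.1 Query, Key and Self Gating

A token's score against itself is quadratic in that token, while every other score is affine in it. We first separate this one score. In a row with query $r$, let $a$ be the weight on token $r$, and let $\alpha'$ be the softmax over the remaining candidates. Put

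$$\bar u'=\sum_i\alpha'_iu_i,\qquad k_i=A_{ri}x_i,\qquad q_i=A_{ri}^\top x_r .$$

Rows with no remaining candidate contribute nothing to gating and are omitted from the sums.

**Proposition 1 (Removal of Self Gating).** *We have $J_G=J'_Q+J'_K+J_{\rm self}$, where $\operatorname{rank}J_{\rm self}\le N$ and the only nonzero blocks of $J_Q'$ and $J_K'$ are*

$$(J'_Q)_{rr}=\sum_h(1-a)\operatorname{Cov}_{\alpha'}(u_i,k_i),\qquad (J'_K)_{ri}=\sum_h(1-a)\,\alpha'_i(u_i-\bar u')q_i^\top\quad(i\ne r).$$

*In the token model $J_K'=0$. In both models $\operatorname{rank}(J_K-J_K')\le N$.* (Proof in Appendix B.1.)

### 4.2 The Information Cost of Query Gating

Query gating is a cross-covariance of values and keys. If the values have limited variance, many large singular values force the keys to have a large covariance determinant.

**Proposition 2 (Cost of a Switching Subspace).** *Let $U,Z$ be square-integrable random vectors with $\operatorname{tr}\operatorname{Cov}U\le V$, and let $\ell=\nu_\delta(\operatorname{Cov}(U,Z))$. Then*

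$$\log\det(I+\sigma^2\operatorname{Cov}Z)\ \ge\ \ell\log\Big(1+\frac{\sigma^2\delta^2\ell}{V}\Big),$$

*where the right side is read as zero if $\ell=0$.* (Proof in Appendix B.2.)

For softmax weights, the left side has a bounded average.

**Lemma 1 (Routing Budget; from [9]).** *Fix $z_1,\dots,z_m\in\mathbb R^d$ and real numbers $b_1,\dots,b_m$. Let $x\sim\mathcal N(\bar x,\sigma^2I)$, and draw $\iota$ with $\mathbb P(\iota=j\mid x)\propto e^{z_j^\top x+b_j}$. With $\mathcal I$ denoting mutual information,*

$$\mathbb E\log\det\big(I+\sigma^2\operatorname{Cov}(z_\iota\mid x)\big)\le2\,\mathcal I(x;\iota)\le2\log m .$$

(Proof in Appendix B.3.)

> **Insight.** Switching in $\ell$ dimensions divides the value variance among $\ell$ directions. The keys must compensate in each of them, so the cost grows faster than linearly in $\ell$. The budget depends only on the number of tokens, and scaling up the scores cannot enlarge it.

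## 5 Theory of the Dimension–Severity Trade-off

### 5.1 The Law at a Single Token

Equating cost and budget leads to the unique $\kappa=\kappa(n,L)>0$ with

$$\kappa\log(1+\kappa/L^2)=2\log n .$$

The inequalities $2s/(2+s)\le\log(1+s)\le s$ give

$$L\sqrt{2\log n}\ \le\ \kappa\ \le\ \log n+L\sqrt{2\log n}.\tag{2}$$

As $n\to\infty$, we have $\kappa\sim2\log n/\log\log n$ for fixed $L$, and $\kappa\sim L\sqrt{2\log n}$ when $L^2/\log n\to\infty$.

**Theorem 1 (Dimension–Severity Law).** *In both models, $\mathbb E\,\nu_\delta(J_Q')\le N\kappa(n,L)$. In the token model,*

$$\mathbb E\,d_\tau\le H\big(1+\kappa(n,L)\big).$$

The proof, in Appendix C.1, samples one token from each row and applies Proposition 2 and Lemma 1 to the sampled values and keys. Since $\delta\ge\tau/2$, inequality (2) makes the trade-off explicit:

$$\mathbb E\,d_\tau\le H(1+\log n)+\frac{2\sqrt{2H\,\mathbb EV\log n}}{\sigma\tau}.$$

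> **Insight.** Beyond a logarithmic number of dimensions per head, the bound falls in inverse proportion to severity. Longer contexts add little. At $L=1$, we have $\kappa\approx7.7$ for $n=4096$ and $\kappa\approx11.1$ for $n=10^6$.

### 5.2 Key Gating and Whole Sequences

In the token model, key gating has rank at most $H$. Over a sequence, each token is a key for many queries, and this rank restriction disappears. A different restriction replaces it.

**Theorem 2 (Bound on Key Gating).** *In the sequence model,*

$$\mathbb E\,\nu_\delta(J_K)\le nH\big(7+10L\sqrt{\log(en)}\big),$$

$$\mathbb E\,d_\tau\le nH\big(7+\kappa(n,2L)+20L\sqrt{\log(en)}\big).$$

By the argument for (1), the first inequality also bounds severe switching for the key-only counterfactual $J_T+J_K$ of [1]. The proof is in Appendix C.2. It uses the fact that, with the other tokens fixed, a weight $\alpha'_i$ is a logistic function of one Gaussian coordinate of token $i$.

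### 5.3 Sharpness

Fix $H$, $\tau$ and $\sigma$. Let $D_{\rm tok}(n,L)$ and $D_{\rm seq}(n,L)$ be the suprema of $\mathbb E\,d_\tau/N$ in the two models. The suprema are over all widths, weights, masks, skip maps and centres with value scale at most $L$.

**Theorem 3 (Exact Asymptotics).** *Let $n\to\infty$ with $|\log L|=o(\log n)$. Then*

$$D_{\rm tok}(n,L)=(1+o(1))\,\kappa(n,L),\qquad D_{\rm seq}(n,L)=\Theta(\kappa(n,L)).$$

*For fixed $L$, both quantities equal*

$$(2+o(1))\frac{\log n}{\log\log n}.$$

*The lower bounds are attained on subspaces where $J_K$ vanishes.*

The construction, in Appendix C.3, stores a Gaussian codebook in the context. For most queries, the attended keys then have a nearly isotropic covariance. The skip map is $S=(1-\delta)I$, which for $\tau=1$ is plain attention. A residual sublayer realizes the same map with one extra head that attends only to the query token and has $W_{VO}=-\delta I$. That head contributes nothing to $V$ or $J_G$.

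> **Insight.** At fixed value scale, query gating can sustain about $2\log n/\log\log n$ severe switching dimensions per row, and key gating only $O(\sqrt{\log n})$. Do and Thai observe mostly query-driven switching when the query token is perturbed. In this extremal sense, the asymmetry persists when every token is perturbed.

### 5.4 Normalized Blocks

Suppose that attention acts on tokens after LayerNorm or RMSNorm. The scores for $i\ne r$ then have the form

$$k_i^\top x_r/\eta(x_r)+b_i,\qquad \eta(x)=\sqrt{\|\Pi x\|^2/d+\epsilon_0}.$$

Here $\Pi$ is the centring projection or the identity. The vectors $k_i=\Pi k_i$ and numbers $b_i$ absorb the learned gains and offsets. Let $B$ bound $\max_ib_i-\min_ib_i$ in every row, and compute $V$ from the values actually attended.

**Corollary 1 (Noise Before Normalization).** *In the token model, suppose that $d>2$ and $\chi:=\sqrt{8\log(2d)/(d-2)}<1$. Then*

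$$\mathbb E\,d_\tau\le1+H\Big(1+\kappa\Big(n,\ \frac{(ne^B)^{\chi/2}}{1-\chi}\,L\Big)\Big).$$

The extra factor tends to one when $(B+\log n)\sqrt{(\log d)/d}\to0$. The proof is in Appendix C.4.

## 6 Examples

Three examples explain the form of the law. Each uses the token model with one head and $\sigma=1$. The query token attends to the other $n-1$ tokens. These hold their keys and values in coordinates separate from the query coordinates $y$, and the head writes its output into $y$. The centre is $y=0$.

**The operating point must be typical.** Take keys $\beta e_i$ and values $ce_i$ in $\mathbb R^{n-1}$, with $S=(1-\delta)I$. Then $V\le c^2$, and on the query coordinates

$$J_G=c\beta(\operatorname{diag}\alpha-\alpha\alpha^\top).$$

At $y=0$ this matrix has $n-2$ eigenvalues equal to $c\beta/(n-1)$. For large $\beta$ we get $d_\tau\ge n-2$ at the centre, however small $c$ is.

**Severity must be prescribed.** Keep this layer, with $\beta=1$ and $S=sI$. For every $y$, the matrix $J_G$ has $n-2$ positive eigenvalues. As $s\uparrow1$, the switching dimension of [1] is therefore at least $n-2$ with probability tending to one, although $V\le c^2$.

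**The Jacobian norm obeys no such law.** Take scalar keys $\beta i$, biases $-\beta i^2/(2n)$ and values $(-1)^ic$. As $\beta\to\infty$, the attention output converges to a function with $n-2$ jumps of size $2c$ in $(0,1)$. Thus $\mathbb E\|J_G\|$ can be of order $cn$ while $V\le c^2$. Noise limits the number of large singular values much more strongly than their size.

## 7 Conclusion

At Gaussian-perturbed operating points, the dimension and severity of regime switching obey a sharp trade-off that does not involve the query–key weights. The results concern expectations in one attention sublayer, and we have not measured how close trained models come to the bound. We leave open tail bounds beyond Markov's inequality, the exact order for key gating, and the sequence-level constant when $L$ grows.

---

# Supplementary Material

## A TABLE OF NOTATION

| Notation | Meaning |
|---|---|
| $n,\ H,\ N$ | Numbers of tokens, heads and rows |
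| $\tau,\ \delta,\ d_\tau$ | Severity, gap $1-\sqrt{1-\tau}$, severe switching dimension |
| $\sigma,\ V,\ L$ | Noise level, attended value variance, value scale |
| $a,\ \alpha'$ | Self weight, and softmax over the other candidates |
| $\nu_\delta(J)$ | Number of singular values above $\delta$ |
| $\kappa(n,L)$ | Solution of $\kappa\log(1+\kappa/L^2)=2\log n$ |

We use three standard facts, with $\|\cdot\|_*$ the nuclear norm:

$$\nu_{s+t}(A+A')\le\nu_s(A)+\nu_t(A'),\qquad\nu_0(A)=\operatorname{rank}A,\qquad\nu_\delta(A)\le\|A\|_*/\delta.\tag{3}$$

## B MATHEMATICAL DETAILS OF THE MECHANISM

### B.1 Proof of Proposition 1

The softmax derivative is $\nabla\alpha_i=\alpha_i(\nabla s_i-\sum_j\alpha_j\nabla s_j)$. Hence a row contributes $\operatorname{Cov}_\alpha(u_i,\nabla s_i)$ to $J_G$. For any vectors $g_i$ with $\alpha'$-mean $\bar g'$, conditioning on whether $i=r$ gives

$$\operatorname{Cov}_\alpha(u_i,g_i)=(1-a)\operatorname{Cov}_{\alpha'}(u_i,g_i)+a(1-a)(u_r-\bar u')(g_r-\bar g')^\top.\tag{4}$$

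Take $g_i=\nabla s_i$. The last term has rank at most one, and its sum over the rows is $J_{\rm self}$. For $i\ne r$, the gradient $\nabla s_i$ has block $k_i$ at position $r$ and block $q_i$ at position $i$. These blocks give $J_Q'$ and $J'_K$. Only the first is present in the token model.

Taking $g_i$ to be the key part of $\nabla s_i$ gives the rank bound for $J_K-J_K'$. ∎

Let $V'=\sum_i\alpha_i'\|u_i-\bar u'\|^2$ in each row. Taking $g_i=u_i$ in (4) and then the trace shows that

$$\sum_{\rm rows}(1-a)V'\le V.\tag{5}$$

### B.2 Proof of Proposition 2

Assume $\ell\ge1$. Let the columns of $P$ and $Q$ be the top $\ell$ left and right singular vectors of $\operatorname{Cov}(U,Z)$. The covariance of $(P^\top U,Q^\top Z)$ is

$$\begin{pmatrix}C_U&\Lambda\\ \Lambda&C_Z\end{pmatrix}\succeq0,$$

where $\Lambda$ is diagonal with entries above $\delta$. Since $\Lambda$ is invertible, so is $C_Z$. The Schur complement gives $C_U\succeq\Lambda C_Z^{-1}\Lambda$, and so

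$$\det C_U\det C_Z\ge\delta^{2\ell}.$$

By the AM–GM inequality, $\det C_U\le(V/\ell)^\ell$. Hence $(\det C_Z)^{1/\ell}\ge\delta^2\ell/V$. Eigenvalue interlacing and Minkowski's determinant inequality now give

$$\det(I+\sigma^2\operatorname{Cov}Z)\ge\det(I_\ell+\sigma^2C_Z)\ge(1+\sigma^2\delta^2\ell/V)^\ell.\qquad∎$$

### B.3 Proof of Lemma 1

We use the following result.

**Reverse logarithmic Sobolev inequality [9, Corollary 2].** *Let $e^{-\psi}$ be a probability density on $\mathbb R^d$, with $\psi$ convex and $C^2$. Suppose that $\psi e^{-\psi}$ and $(\log\det\nabla^2\psi)e^{-\psi}$ are integrable, and let $\mathsf h=\int\psi e^{-\psi}$ be the differential entropy. Then*

$$\int(\log\det\nabla^2\psi)\,e^{-\psi}\le d\log(2\pi e)-2\mathsf h .$$

Given $\iota=j$, the density of $x$ is $e^{-\psi_j}$, where

$$\psi_j(x)=\frac{\|x-\bar x\|^2}{2\sigma^2}-z_j^\top x+\log\sum_ie^{z_i^\top x+b_i}+\text{const}.$$

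Its Hessian is $\sigma^{-2}I+\operatorname{Cov}(z_\iota\mid x)$, which is the same for every $j$. It is bounded above and below by positive multiples of $I$, so the integrability conditions hold.

Apply the inequality to each $\psi_j$, average over $j$, and add $d\log\sigma^2$ to both sides. This gives

$$\mathbb E\log\det\big(I+\sigma^2\operatorname{Cov}(z_\iota\mid x)\big)\le d\log(2\pi e\sigma^2)-2\mathsf h(x\mid\iota)=2\,\mathcal I(x;\iota).$$

Finally, $\mathcal I(x;\iota)\le\log m$ because $\iota$ takes at most $m$ values. ∎

## C THEORY OF THE DIMENSION–SEVERITY TRADE-OFF

### C.1 Proof of Theorem 1

Given the tokens, draw an index $\iota_{rh}$ from $\alpha'$ independently in each row. Let $U$ and $Z$ have blocks

$$U_r=\sum_h(1-a)\,u^h_{\iota_{rh}},\qquad Z_r=\sum_hk_{\iota_{rh}},$$

where $a$ and $k_i$ are those of the row $(r,h)$. Covariances below are over the indices only. By independence, $\operatorname{Cov}(U,Z)=J_Q'$ and $\operatorname{Cov}Z$ is block diagonal. By (5),

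$$\operatorname{tr}\operatorname{Cov}U=\sum_{\rm rows}(1-a)^2V'\le V.$$

Fix $r$ and condition on all tokens except $x_r$. The tuple $(\iota_{rh})_h$ takes at most $n^H$ values. Its law is a softmax of affine functions of $x_r$, whose slopes are the corresponding values of $Z_r$. Apply Lemma 1 and sum over the blocks to obtain

$$\mathbb E\log\det(I+\sigma^2\operatorname{Cov}Z)\le2N\log n.$$

Let $\ell=\nu_\delta(J'_Q)$, which vanishes when $V=0$. The function $\Phi(s)=s\log(1+\sigma^2\delta^2s)$ is convex on $[0,\infty)$. Proposition 2 and Jensen's inequality under the probability measure $V\,d\mathbb P/\mathbb EV$ give

$$2N\log n\ \ge\ \mathbb E\big[V\Phi(\ell/V)\big]\ \ge\ \mathbb E\ell\cdot\log\Big(1+\frac{\mathbb E\ell}{NL^2}\Big).\tag{6}$$

The right side increases with $\mathbb E\ell$, so $\mathbb E\ell\le N\kappa(n,L)$. In the token model, (1), (3) and Proposition 1 give $d_\tau\le H+\ell$. ∎

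### C.2 Proof of Theorem 2

We first bound the effect of a single key.

**Lemma 2 (One Logistic Gate).** *Let $g\sim\mathcal N(0,1)$, $\beta,\theta>0$ and $t\in\mathbb R$. Put $\alpha=(1+e^{-\beta(g-t)})^{-1}$ and $p=\mathbb E\alpha$. Then*

$$\mathbb E\min\{1,\ \beta^2\alpha(1-\alpha)/\theta\}\le6p+\frac{32}{\theta}\,p\log\frac ep .$$

*Proof.* If $t\le0$, then $p\ge1/2$ and the claim is immediate. Let $t>0$ and $s=\min\{\beta,t\}$. From $\alpha\le e^{s(g-t)}$ we get $p\le e^{s^2/2-st}\le e^{-s^2/2}$. Hence $s^2\le2\log(1/p)$.

If $\beta\le4t$, then $\beta^2\le16s^2\le32\log(1/p)$. The left side is at most $\beta^2p/\theta$, which proves the claim in this case.

Now let $\beta>4t$, so that $t^2\le2\log(1/p)$. Since $\alpha\ge1/2$ on $\{g>t\}$, this event has probability at most $2p$. With $\varphi$ the standard normal density, the Mills ratio bound gives

$$\varphi(t)\le(1+t)\,\mathbb P(g>t)\le2p(1+t).$$

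At $g=t-z$ with $z>0$, the inequality $\min\{1,y\}\le\sqrt y$ bounds the integrand by $\beta\theta^{-1/2}e^{-\beta z/2}$. Also $\varphi(t-z)\le\varphi(t)e^{tz}\le\varphi(t)e^{\beta z/4}$. The expectation is therefore at most

$$2p+\frac{4\varphi(t)}{\sqrt\theta}\le2p+\frac{8p(1+t)}{\sqrt\theta}\le6p+\frac{4p(1+t)^2}{\theta}\le6p+\frac{16}{\theta}\,p\log\frac ep.\qquad∎$$

*Proof of Theorem 2.* The matrix $J'_K$ is a sum of terms of rank at most one, indexed by a row and a candidate $i\neq r$. Terms with $\alpha_i'=1$ vanish and are dropped. For the others, put

$$\rho_i=\frac{(1-a)\,\alpha_i'\|u_i-\bar u'\|^2}{1-\alpha'_i},\qquad f_i=\sigma^2\|q_i\|^2\alpha'_i(1-\alpha_i').$$

The norm of the term is at most $\sqrt{\rho_if_i}/\sigma$.

Within a row, the indices with $\alpha'_i\le1/2$ contribute at most $2(1-a)V'$ to $\sum_i\rho_i$. At most one index remains. For that index, $\rho_i/(1-a)$ is the between-group variance for the split of $i$ from the other candidates, so it is at most $V'$. By (5), the sum of all the $\rho_i$ over all rows is at most $3V$.

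Fix $\theta>0$. In (3), count the terms with $f_i>\theta$ by rank and the others by nuclear norm. For the latter, use

$$\frac{\sqrt{\rho_if_i}}{\sigma\delta}\le\frac{\theta\rho_i}{4\sigma^2\delta^2}+\frac{f_i}{\theta}.$$

This gives

$$\nu_\delta(J_K')\le\frac{3\theta V}{4\sigma^2\delta^2}+\sum_{\rm rows}\sum_i\min\{1,f_i/\theta\}.$$

Condition on all tokens except $x_i$. Then $q_i$ and the other scores of the row are fixed. If $q_i=0$, then $f_i=0$. Otherwise $\alpha'_i$ has the form in Lemma 2 with $\beta=\sigma\|q_i\|$.

Let $p_i$ be the conditional mean of $\alpha_i'$. In each row $\sum_i\mathbb Ep_i=1$, so concavity gives $\sum_i\mathbb E[p_i\log(e/p_i)]\le\log(en)$. Therefore

$$\frac{\mathbb E\,\nu_\delta(J_K')}{N}\le\inf_{\theta>0}\Big(\frac{3\theta L^2}4+6+\frac{32\log(en)}\theta\Big)\le6+10L\sqrt{\log(en)}.\tag{7}$$

Adding $\operatorname{rank}(J_K-J_K')\le N$ proves the first claim.

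For the second claim, (1), (3) and Proposition 1 give

$$d_\tau\le N+\nu_{\delta/2}(J'_Q)+\nu_{\delta/2}(J'_K).$$

Halving $\delta$ doubles $L$ in (6) and (7), which completes the proof. ∎

### C.3 Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2. For the sequence model, we also use (2) and $\kappa(n,2L)\le2\kappa(n,L)$, which follows from $(1+s/2)^2\ge1+s$. The hypothesis on $L$ and the equation for $\kappa$ imply $\kappa\to\infty$, so the additive constants are negligible. For fixed $L$, the term $L\sqrt{\log(en)}$ is negligible as well.

The lower bounds rest on the following codebook.

**Lemma 3 (Isotropic Attention).** *Fix $\varepsilon\in(0,1/4)$. As $m\to\infty$, let $\ell\in\mathbb N$ and $\lambda>0$ satisfy*

$$\max\{\ell,\lambda,1/\lambda\}\le m^{o(1)},\qquad I_0:=\tfrac\ell2\log(1+\lambda)\le(1-2\varepsilon)\log m .$$

*Given $z_1,\dots,z_m\in\mathbb R^\ell$, put $b_i=-\|z_i\|^2/(2+2\lambda)$. Let $C(y)$ be the covariance of the $z_i$ under weights proportional to $e^{y^\top z_i+b_i}$. The $z_i$ can be chosen so that, for $y\sim\mathcal N(0,I)$,*

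$$\mathbb E_y\|C(y)/\lambda-I\|_{\rm op}\to0.$$

*Proof.* Draw the $z_i$ independently from $\mu=\mathcal N(0,\lambda(1+\lambda)I)$, independently of $y$. Let $P_y=\mathcal N(\lambda y,\lambda I)$ and $w(y,z)=(dP_y/d\mu)(z)$. Expanding the two densities shows that the attention weights are proportional to $w(y,z_i)$.

Let $\mathbb Q$ be the joint law of $y\sim\mathcal N(0,I)$ and $z\sim P_y$. Under $\mathbb Q$, the vectors

$$\xi=\frac{z-\lambda y}{\sqrt\lambda},\qquad\zeta=\frac{z}{\sqrt{\lambda(1+\lambda)}}$$

are standard Gaussian with cross-covariance $(1+\lambda)^{-1/2}I$. Moreover,

$$\log w=I_0+\tfrac12(\zeta-\xi)^\top(\zeta+\xi).$$

The two factors are independent. For $0<s\le1/2$, this gives

$$\mathbb E_{\mathbb Q}e^{s(\log w-I_0)}=\Big(1-\frac{s^2\lambda}{1+\lambda}\Big)^{-\ell/2}\le e^{2s^2I_0}\le m^{2s^2}.$$

Taking $s=\varepsilon/4$ yields $\mathbb Q(w>m^{1-\varepsilon})\le m^{-\varepsilon^2/8}$.

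Let $f$ be any of the functions $1$, $\xi_j$ or $\xi_j\xi_{j'}$, so that $\mathbb E_{P_y}f^2\le3$. Following [13], split $wf$ according to whether $w\le m^{1-\varepsilon}$. Given $y$, the sample mean of the first part has variance at most $3m^{-\varepsilon}$. By Cauchy–Schwarz, the second part has expected absolute value at most $\sqrt3\,m^{-\varepsilon^2/16}$. Hence

$$\mathbb E\Big|\frac1m\sum_iw(y,z_i)f(y,z_i)-\mathbb E_{P_y}f\Big|\le6m^{-\varepsilon^2/16}.$$

There are $m^{o(1)}$ such functions. By Markov's inequality, all the errors are at most $m^{-\varepsilon^2/32}$ outside an event of probability at most $m^{-\varepsilon^2/32+o(1)}$. The matrix $C(y)/\lambda$ is the weighted covariance of the vectors $\xi(y,z_i)$. Outside the exceptional event, it is therefore within $O(\ell m^{-\varepsilon^2/32})=o(1)$ of $I$.

On the exceptional event, use

$$\|C(y)/\lambda-I\|_{\rm op}\le1+\max_i\|z_i\|^2/\lambda .$$

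The right side has $L^2$ norm $O((1+\lambda)(\ell+\log m))=m^{o(1)}$. Its contribution is $o(1)$ by Cauchy–Schwarz. The claim thus holds on average over codebooks, and hence for some codebook. ∎

**Parameters.** Rescaling the tokens, we may take $\sigma=1$. Fix $\varepsilon\in(0,1/4)$ and put

$$\gamma=1-2\varepsilon,\qquad m=\lfloor n/\log n\rfloor,\qquad\ell=\lfloor\gamma^3\kappa\rfloor,\qquad\lambda=\kappa/L^2,\qquad c=\frac{\delta}{\gamma\lambda}.$$

By (2), the quantities $\ell$, $\lambda$ and $1/\lambda$ are at most $m^{o(1)}$. Also $I_0\le\gamma^3\log n\le\gamma\log m$ for large $n$. Lemma 3 gives a codebook with

$$\mathbb E\|C/\lambda-I\|_{\rm op}<\varepsilon^2.\tag{8}$$

Consequently, $cC\succ\delta I$ with probability at least $1-\varepsilon$, and

$$\mathbb E\,c^2\operatorname{tr}C\le\frac{\delta^2(1+\varepsilon^2)\ell}{\gamma^2\lambda}\le\delta^2L^2.\tag{9}$$

**The layer.** Take $d=2\ell H$, and give each token two slots $y^h,\tilde y^h\in\mathbb R^\ell$ for each head. Let $\Gamma\ge1$.

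- Each token $i\le m$ has centre $y^h=0$, $\tilde y^h=\Gamma z_i$, and attends only to itself.
- Each token $r>m$ has centre zero and attends to tokens $1,\dots,m$.
- Head $h$ has scores $(y_r^h)^\top\tilde y_i^h/\Gamma+b_i$. Its value map writes $c\tilde y^h/\Gamma$ into the slot $y^h$.
- The skip map is $S=(1-\delta)I$.

**Token model.** Take $r=n$. Each slot $y_r^h$ is invariant under both Jacobians. On it,

$$J_T=(1-\delta)I,\qquad J_Q=cC(y_r^h),\qquad J_K=0 .$$

Recall that $(1-\delta)^2=1-\tau$. The orthogonal sum of the slots on which $cC\succ\delta I$ therefore satisfies Definition 1. Hence $\mathbb E\,d_\tau\ge(1-\varepsilon)\ell H$. Each row has value variance $c^2\operatorname{tr}C$, so (9) shows that the value scale is at most $L$.

**Sequence model.** Noise replaces $z_i$ by $z_i+g_i^h/\Gamma$, with $g_i^h$ standard Gaussian, and leaves $b_i$ unchanged. By dominated convergence, (8) still holds for large $\Gamma$, and so do its two consequences. Rows with $r\le m$ have zero value variance, so the value scale is again at most $L$.

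No token attends to a token $r>m$. The slots $y_r^h$ of these tokens thus remain invariant, with the same formulas for the Jacobians. Hence $\mathbb E\,d_\tau\ge(1-\varepsilon)\ell(n-m)H$.

Letting $n\to\infty$ and then $\varepsilon\to0$ gives the lower bound $(1-o(1))\kappa$ in both models. ∎

### C.4 Proof of Corollary 1

The function $\sqrt d\,\eta$ is 1-Lipschitz. Let $M$ be its mean at $x_r$. The Gaussian Poincaré inequality gives $M^2\ge\sigma^2(d-1)-\sigma^2$. By Gaussian concentration, outside an event of probability at most $1/d$,

$$|\sqrt d\,\eta-M|\le\sigma\sqrt{2\log(2d)}\le\chi M/2 .$$

Put $\eta_1=(1+\chi/2)M/\sqrt d$. On the good event, $t:=\eta/\eta_1$ lies in $[1-\chi,1]$.

In each row, let $\tilde\alpha$ be the softmax of the affine scores $k_i^\top x_r/\eta_1+b_i$ over the candidates $i\ne r$. Let $\pi$ be the softmax of the $b_i$ over the same set. Then $\tilde\alpha_i\propto(\alpha_i')^t\pi_i^{1-t}$, and the normalizing sum is at most one by Hölder's inequality. Since $\pi_i\ge(ne^B)^{-1}$, on the good event

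$$\tilde\alpha_i\ge(ne^B)^{-\chi}\alpha'_i .$$

A variance is the minimum of the mean squared deviation over all centres. It follows that, on the good event,

$$\sum_h\operatorname{Cov}_{\alpha'}(k_i/\eta)\preceq\omega\sum_h\operatorname{Cov}_{\tilde\alpha}(k_i/\eta_1),\qquad\omega=\frac{(ne^B)^\chi}{(1-\chi)^2}.\tag{10}$$

For $i\ne r$, the score gradient is $Dk_i/\eta$, where

$$D=I-\frac{\Pi x_rx_r^\top\Pi}{d\eta^2}$$

is a contraction common to all heads. Define $U$ and $Z$ as in Appendix C.1, with keys $k_i/\eta$. By (4), $J_G$ differs from $\operatorname{Cov}(U,Z)D$ by a matrix of rank at most $H$.

Let $\ell$ equal $\nu_\delta(\operatorname{Cov}(U,Z))$ on the good event and zero elsewhere. Apply Proposition 2 with $\sigma^2/\omega$ in place of $\sigma^2$, then (10), and then Lemma 1 for the weights $\tilde\alpha$. This gives (6) with $L^2$ replaced by $\omega L^2$, so

$$\mathbb E\ell\le H\kappa(n,\sqrt\omega L).$$

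On the good event, $d_\tau\le H+\ell$. The exceptional event contributes at most $d\cdot(1/d)=1$ to $\mathbb E\,d_\tau$. ∎
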